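# PolarReg Detects No More Rank Collapse Than a Second Moment Does

Claude

*Autonomous unpublished manuscript*

## Abstract

The angular penalty of PolarReg compares all pairwise inner products in a batch of $b$ embeddings with those of uniform directions in $\mathbb R^d$. We ask how far a batch can collapse before this penalty notices.

Our first result is a sharp threshold. The penalty rejects every batch of rank $r$ once $b$ exceeds $(1+o(1))\,rd/(d-r)$, and no sooner. The mean squared inner product alone achieves the same threshold. Excluding the loss of one dimension therefore takes about $d^2$ images.

Our second result explains why. When $b$ and $d$ are comparable, a typical uniform batch has a twin of rank about $bd/(b+d)$ with exactly the same histogram of inner products, even when the bins are $b^{-2+o(1)}$ standard deviations wide.

Our third result is that SIGReg, with infinitely many slices, needs at most 4.4 times the batch size of PolarReg to reject the same ranks. All three results are asymptotic.

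## 1 Introduction

LeJEPA [2] prevents feature collapse with SIGReg, a test statistic for Gaussian embeddings. Das and Chaudhari [1] minimize SIGReg over batches of low rank and find batches that pass this test. Their replacement, PolarReg, treats magnitudes and directions separately. Rescaling the embeddings does not change their rank, so the task of detecting collapse falls to the directions.

More formally, a *batch* is a list of $b$ unit vectors $x_1,\dots,x_b\in\mathbb R^d$, and its *rank* is the dimension of their span. Let $s_{(1)}\le\dots\le s_{(n)}$ be its $n=b(b-1)/2$ pairwise inner products. Let $\mathcal C_d$ be the law on $[-1,1]$ with density proportional to $(1-s^2)^{(d-3)/2}$. This is the law of the inner product of two independent uniform directions. The angular penalty is

$$\ell=\frac1n\sum_{k=1}^n\big(s_{(k)}-q_k\big)^2,$$

where $q_k$ is the quantile of $\mathcal C_d$ at $(k-\frac12)/n$. A *control batch* consists of independent uniform directions. The *angular test* at level $\alpha$ rejects a batch if $\ell$ exceeds its $(1-\alpha)$-quantile on control batches.

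On a batch of rank at most $r$, the Welch bound [3] gives

$$\overline{s^2}:=\frac1n\sum_k s_{(k)}^2\ \ge\ \frac{b/r-1}{b-1}.\tag{1}$$

Since $\mathcal C_d$ has variance $1/d$, this keeps $\ell$ away from zero when $b>(d-1)r/(d-r)$ [1, Remark B.3]. That argument uses a single moment, whereas the penalty constrains $n$ quantiles. Experiments lead [1] to describe the penalty as discriminative at every rank. How much more collapse do the remaining constraints exclude?

**Our first result is that, to leading order, they exclude none (Section 2.1).** This holds over the whole range, from batches comparable to $r$ to batches of size $d^2$.

**Our second result is that the histogram of inner products determines the participation ratio of a batch, and essentially nothing else about its spectrum (Section 2.2).** The limitation thus comes from discarding which pair produced which inner product. A different distance between histograms would share it.

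**Our third result bounds the advantage of PolarReg over SIGReg in this experiment by a constant factor in the batch size (Section 2.3).**

Appendix A covers earlier work, and Appendix B contains the proofs.

## 2 Methods

### 2.1 The angular test needs $rd/(d-r)$ images to reject rank $r$

Define

$$b^*=\frac{rd}{d-r},\qquad r^*(b,d)=\frac{bd}{b+d-1}.$$

The second quantity is the rank at which the bound in (1) equals $1/d$.

**Theorem 1 (Critical batch size).** *Fix $\alpha,\varepsilon\in(0,1)$. For all sufficiently large $r$, all $d>r$ and all $b\ge2$, the following hold.*

*(a) If $b\ge(1+\varepsilon)b^*$, the angular test rejects every batch of rank at most $r$.*

*(b) If $b\le(1-\varepsilon)b^*$, the angular test accepts some batch of rank at most $r$.*

Part (a) combines the argument of [1] with a bound on the acceptance threshold. Part (b) is the new direction.

The difficulty in (b) is the accuracy of the test. The distribution function of the inner products in a control batch fluctuates by only about $1/b$. When $r=d-1$, a collapsed batch must therefore imitate $\mathcal C_d$ to within about $1/d^2$.

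### 2.2 The histogram fixes two moments of the spectrum and nothing else

We call $\sqrt d\,\langle x_i,x_j\rangle$ a *scaled* inner product. Fix $A\ge1$ and set

$$L=(\log b)^A,\qquad \kappa=L^{240}/n,\qquad T=20\sqrt{\log L},\qquad \beta=L^{-17}.$$

The *bins* are the intervals $[k\kappa,(k+1)\kappa)$ with $k\in\mathbb Z$. Let $\gamma$ be the standard Gaussian law. A list of targets $t_1,\dots,t_n$ is *regular* if

- $\max_k|t_k|\le L$ and $|\sum_k t_k|\le b^{5/4}$, and
- every bin $I$ that meets $[-T-1,T+1]$ contains at least $(1-\beta)n\gamma(I)$ targets.

The scaled quantiles $\sqrt d\,q_k$ are regular in the range of $d$ below. So are the scaled inner products of a control batch, with probability tending to one (Lemma B.4).

**Theorem 2 (Any spectrum fits the histogram).** *Let $b$ be sufficiently large and let $d\in[b/L,\,bL]$ be real. Let $\lambda_1\ge\dots\ge\lambda_b$ be numbers in $[0,L]$ with mean $1$ and variance $(b-1)/d$. For every regular list of targets, there are $b$ unit vectors with the following properties.*

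*(i) Every bin contains exactly as many scaled inner products as targets.*

*(ii) The rank is at most $\#\{i:\lambda_i>0\}+b/L^7$.*

*(iii) The ordered eigenvalues $\lambda_i'$ of the Gram matrix satisfy $\frac1b\sum_i(\sqrt{\lambda_i'}-\sqrt{\lambda_i})^2\le L^{-6}$.*

The moment conditions say that $\sum\lambda_i=b$ and that the participation ratio $(\sum\lambda_i)^2/\sum\lambda_i^2$ equals $r^*$. Such a spectrum exists with $\lceil r^*\rceil$ nonzero values, all but one of them equal, and each at most $2(1+b/d)$. Hence, for $4b/L\le d\le bL$, every regular histogram is realized in rank at most

$$r^*(b,d)+1+b/L^7.\tag{2}$$

**Control batches have collapsed twins.** Suppose that $b/d$ stays between two positive constants. By (2), a typical control batch has a twin of rank at most $(1+o(1))\,bd/(b+d)$ with the same count in every bin. No function of these counts separates the two. Up to this rounding, such functions include the uniformity loss of [7] and the Kolmogorov–Smirnov statistic of [4].

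**Collapsed batches can score far better than control batches.** In the same regime, taking the quantiles as targets gives a batch of this rank with $d\ell\le\kappa^2=b^{-4+o(1)}$. Control batches have $d\ell=b^{-2+o(1)}$ (Lemma B.2). Section B.6 shows that, for $b\le d$, even exact zeros of $\ell$ can be numerically collapsed. It also shows that the exponent of $n$ in the bin width cannot be improved in general.

**A small reserved block completes the histogram.** We start from a random frame with spectrum $\lambda$ and reserve a small set of vectors. We make the inner products of all other pairs slightly underfill every bin. The pairs inside the reserved set then supply the missing values, at the cost of a few extra dimensions. For $b$ much larger than $d$, Theorem 1(b) is proved by joining randomly rotated batches of this kind.

### 2.3 SIGReg needs at most 4.4 times as many images

For embeddings $u_1,\dots,u_b\in\mathbb R^d$ of arbitrary magnitudes, SIGReg with infinitely many slices is

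$$\Omega=b\,\mathbb E_a\int w(t)\Big|\frac1b\sum_j e^{it\langle a,u_j\rangle}-e^{-t^2/2}\Big|^2dt.$$

Here $a$ is a uniform direction, and the weight $w\not\equiv0$ is continuous, nonnegative and integrable. The SIGReg test compares $\Omega$ with its $(1-\alpha)$-quantile on standard Gaussian samples. As in [1], let

$$c_0=\int w(t)(1-e^{-t^2})\,dt,\qquad c_1=\frac14\int w(t)\,t^4e^{-t^2}dt.$$

**Theorem 3.** *Fix $\alpha,\varepsilon\in(0,1)$. If $r$ is sufficiently large, $d>r$ and $b\ge\big(c_0/(2c_1)+\varepsilon\big)b^*$, the SIGReg test rejects all embeddings of rank at most $r$.*

For $w(t)=e^{-t^2/2}$, the constant $c_0/(2c_1)$ is $6(\sqrt3-1)<4.4$. We do not claim that it is optimal.

## 3 Numerical Consequences

The table evaluates $r^*$ in the settings of [1].

| Setting | $b$ | $d$ | $r^*$ | $1-r^*/d$ |
|---|---|---|---|---|
| Synthetic test | 256 | 64 | 51.4 | 20% |
| ImageNet-1k, ViT-B | 512 | 256 | 170.9 | 33% |
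| ImageNet-1k, ViT-L | 512 | 384 | 219.7 | 43% |

The main experiment on collapse in [1] uses $r=48$ and $d=64$, so $b^*=192$ and $4.4\,b^*\approx845$. There, the angular test rejects at $b=256$, while SIGReg first rejects at $b=1024$. Both observations agree with the formulas.

Two limits apply. First, our logarithmic factors are large, so the theorems do not certify these finite values. Second, as in the experiment of [1], we choose the vectors of a batch jointly. We do not show that training produces such batches.

---

# Supplementary Material

## A Related work

The closest work is [1]. It introduces the angular penalty, bounds it from below through (1), and computes the expected SIGReg of collapsed Gaussian samples. Theorem 3 shows that the leading excess term in that computation is a lower bound for all collapsed embeddings.

Jiang and Pham [4] prove that $\mathcal C_d$ characterizes the uniform law on $S^{d-1}$. They also find the detection rate for independent samples from a subsphere. Their alternatives do not include jointly chosen vectors.

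Generic point sets are determined by their unlabeled distances [6]. Edidin and Suresh [5] prove this for $b>d$ points on $S^{d-1}$, and note that the noisy problem is largely open. Their theorem shows that some rounding is necessary in Theorem 2. Ours shows that, in high dimensions, noise of relative size $b^{-2+o(1)}$ already hides the rank.

Our proofs borrow several ideas. Entries of random orthogonal matrices are known to be nearly Gaussian [11]. Reserving a small structure to complete an approximate solution is the absorption method [12]. Truncating coefficients with the help of redundancy appears in [13], and we use random projections [14]. The slow divergence in Lemma B.2 is known for independent Gaussian samples [15].

## B Proofs

Constants $c,C$ may depend on $A$, $\alpha$ and $\varepsilon$. We argue along arbitrary sequences of parameters that satisfy the hypotheses, and "w.h.p." means with probability tending to one. We identify densities with their measures, and write $\varphi$ for the density of $\gamma$.

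### B.1 Bounds on the angular penalty

Let $s\sim\mathcal C_D$, with $D$ real and large. Expanding the logarithm of the density $\varphi_D$ of $\sqrt D\,s$ gives

$$\varphi_D\le(1+C/D)\varphi,\qquad \varphi_D(t)=\Big(1+O\Big(\frac{1+t^4}{D}\Big)\Big)\varphi(t)\quad\text{for }|t|\le D^{1/4}.\tag{3}$$

Let $f_D$ be the density of $\sqrt d\,s$, and put $f=f_d$. Let $O_t=(t,\infty)$ for $t\ge0$ and $O_t=(-\infty,t]$ for $t<0$. If $D/d\to1$, integrating $uf_D(u)$ explicitly gives

$$f_D(O_t)\le \frac{Cf_D(t)}{1+|t|}.\tag{4}$$

All integrals involving $1/f$ are restricted to $|t|<\sqrt d$.

**Lemma B.1.** *If $N$ is the counting measure of $n$ points with absolute value at most $\min(T_1,\sqrt d)$, then*

$$nW_2^2(N/n,f)\le\frac4n\int_{-T_1}^{T_1}\frac{(N-nf)(O_t)^2}{f(t)}\,dt+Cne^{-T_1^2/2}.\tag{5}$$

*If $N$ counts the scaled inner products of any batch, then*

$$\big|\sqrt{nd\ell}-\sqrt n\,W_2(N/n,f)\big|\le C.\tag{6}$$

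*Proof.* Peyre [8, Theorem 1] proves that $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$. On an interval, this gives

$$W_2^2(\nu,f)\le4\int\frac{(\nu-f)(O_t)^2}{f(t)}\,dt.$$

Bounding the range $|t|>T_1$ by (3) and (4) proves (5).

The counting measure $N_q$ of the scaled quantiles satisfies $|(N_q-nf)(O_t)|\le\min(1,nf(O_t))$. Substituting $u=f(O_t)$ and using (4),

$$nW_2^2(N_q/n,f)\le\frac Cn\int_0^{1/2}\min(1/u,n)^2du\le C.$$

Since $d\ell=W_2^2(N/n,N_q/n)$, the triangle inequality gives (6). ∎

**Lemma B.2.** *On control batches with $b,d\to\infty$, we have $nd\ell=O_P(\log\log b)$ and $nd\ell\to\infty$ in probability.*

*Proof.* **The inner products are pairwise independent.** Hence $\mathbb E(N-nf)(O_t)^2\le nf(O_t)$. By (3), w.h.p. all scaled inner products are at most $T_1=3\sqrt{\log b}$ in absolute value. Now (4), (5), (6) and Markov's inequality give the upper bound.

**Each Hermite polynomial adds an independent fluctuation.** Let $p_k$ be the $k$-th orthonormal Hermite polynomial divided by $\sqrt k$. The derivatives $p_k'$ are orthonormal in $L^2(\gamma)$. Fix $J$, and put $Z_k=\sqrt n\int p_k\,d(N/n-f)$ for $k\le J$.

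We use Hall's theorem [9, Theorem 1] for a symmetric degenerate kernel $\Phi_{ij}=\Phi(x_i,x_j)$. It states that $\sum_{i<j}\Phi_{ij}$ is asymptotically normal, with variance $n\,\mathbb E\Phi_{12}^2$, provided that

$$\frac{\mathbb E[\Phi_{12}\Phi_{23}\Phi_{34}\Phi_{41}]+b^{-1}\mathbb E\Phi_{12}^4}{(\mathbb E\Phi_{12}^2)^2}\to0.$$

The four scaled inner products of a cycle converge, with all moments, to independent Gaussians. So the condition holds for every centered nonconstant polynomial of the scaled inner product. Thus $(Z_k)_{k\le J}$ converges in law to $(g_k/\sqrt k)_{k\le J}$, with independent standard Gaussians $g_k$.

Let $(X,Y)$ be an optimal coupling of $f$ and $N/n$, and let $p=\sum a_kp_k$ with $\|a\|=1$. By Cauchy–Schwarz,

$$\Big|\sum a_kZ_k\Big|\le\sqrt n\,W_2\cdot\Big\|\int_0^1p'(X+u(Y-X))\,du\Big\|_{L^2}.$$

The last norm is $1+o_P(1)$ uniformly in $a$, because $W_2\to0$ and each moment of $N/n$ is bounded in probability. Therefore $nW_2^2\ge(1-o_P(1))\sum_{k\le J}Z_k^2$. Since $J$ is arbitrary and $\sum g_k^2/k=\infty$ almost surely, (6) finishes the proof. ∎

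### B.2 Counting and arranging inner products

The first lemma controls counts in very short intervals.

**Lemma B.3.** *Let $M\ge\sqrt b$ and $m\ge0$. Let $\xi_1,\dots,\xi_m\in\mathbb R^M$ be fixed and orthonormal, and let $\xi_{m+1},\dots,\xi_b$ be independent uniform directions. For $i<j$ with $j>m$, fix an interval $J_{ij}$ of length at most $b^{-1.9}$. Let $N$ count the pairs with $\sqrt M\langle\xi_i,\xi_j\rangle\in J_{ij}$. With probability $1-O(b^{-3})$,*

$$|N-\mathbb EN|\le C\big(\sqrt{\mathbb EN\log b}+\log b\big).$$

*Proof.* Let $N_j$ count the pairs whose larger index is $j$. By rotational invariance, its conditional mean given the earlier vectors is $\mathbb EN_j$.

Except with probability $b^{-10}$, all inner products are at most $1/10$ in absolute value. When this holds for the earlier vectors, the values $\sqrt M\langle\xi_i,\xi_j\rangle$ for any five $i<j$ have a bounded joint conditional density. The conditional probability of $N_j\ge5$ is then at most $C(b\cdot b^{-1.9})^5=Cb^{-4.5}$.

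So, with probability $1-O(b^{-3})$, replacing every $N_j$ by $\min(N_j,5)$ leaves $N$ unchanged and changes the sum of the conditional means by $o(1)$. The truncated variables are bounded by 5, and their conditional variances sum to at most $5\,\mathbb EN$. The Bernstein inequality for martingales [10] gives the claim. ∎

Since $e^{-T^2/2}=L^{-200}$, every bin $I$ that meets $[-T-1,T+1]$ satisfies

$$\varphi\ge L^{-201}\text{ on }I,\qquad n\gamma(I)\ge L^{39}.\tag{7}$$

There are at most $b^2$ such bins. For a count with mean at most $2n\gamma(I)$, the deviation in Lemma B.3 is $O(L^{-19})\,n\gamma(I)=o(\beta)\,n\gamma(I)$.

**Lemma B.4.** *Let $b/L\le d\le bL$. The scaled quantiles are regular. The scaled inner products of a control batch are regular w.h.p. Independent samples from $f$ are regular with probability $1-O(b^{-10})$.*

*Proof.* By (3), $f(I)=(1+o(\beta))\gamma(I)$ on the bins in (7). The number of quantiles in $I$ is within one of $nf(I)$. For the random lists, we use Lemma B.3 and Chernoff's bound, respectively. The bound on the maximum follows from (3). The sum is zero for quantiles, has variance $n$ for control batches, and is sub-Gaussian at scale $\sqrt n$ for independent samples. ∎

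The last lemma places leftover values in a matrix of small norm.

**Lemma B.5.** *Any $\binom m2$ numbers in $[-M,M]$ with mean $\bar t$ can be placed above the diagonal of a symmetric $m\times m$ matrix $R$ with zero diagonal so that $\|R\|\le CM\sqrt m+m|\bar t|$.*

*Proof.* Subtracting the mean changes the norm by at most $m|\bar t|$. Place the centered numbers in a uniformly random order $\pi$. For a fixed unit vector $v$, we have $v^\top Rv=\sum_ea_et_{\pi(e)}$ with $\sum a_e^2\le2$.

Reveal $\pi$ one position at a time. The martingale increment at $e$ is at most $2M|a_e-\bar a_e|$, where $\bar a_e$ is the mean of the $k_e$ later coefficients. The last increment is zero. Helmert's identity gives $\sum_e\frac{k_e}{k_e+1}(a_e-\bar a_e)^2\le\sum_ea_e^2$.

By Azuma's inequality, $v^\top Rv$ is therefore sub-Gaussian at scale $CM$. A union bound over a $\frac14$-net of size $9^m$ finishes the proof. ∎

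### B.3 Proof of Theorem 2

Put $m=\lfloor b/L^8\rfloor$, and reserve the vectors with indices $i\le m$. Call a pair $i<j$ *fixed* if $j>m$.

Let $\psi$ be the odd function that equals $t$ on $[0,T]$, falls linearly to zero on $[T,(1+\beta)T]$, and vanishes afterwards. Put $h(t)=t-\psi(t)$. Then $h$ is $2/\beta$-Lipschitz and $|h(t)|\le|t|\mathbf 1_{|t|>T}$. In particular, $\int h^2d\gamma\le L^{-199}$.

**A random frame has nearly Gaussian rows.** Let $U$ be a Haar orthogonal $b\times b$ matrix and let $\Lambda=\operatorname{diag}(\lambda_i)$. The vectors $y_j=\Lambda^{1/2}U^\top e_j$ have Gram matrix $G=U\Lambda U^\top$. Define

$$z_{ij}=\sqrt d\,G_{ij}\ \ (i\ne j),\qquad z_{ii}=0,\qquad u_j=\sqrt b\,(U_{j1},\dots,U_{jm}).$$

Concentration of quadratic forms on the sphere, together with polarization, gives w.h.p., for all $i,j$,

$$G_{ij}=\delta_{ij}+O\Big(\frac{L^{3/2}}{\sqrt b}\Big),\qquad (G^2)_{ij}=\Big(1+\frac{b-1}d\Big)\delta_{ij}+O\Big(\frac{L^{5/2}}{\sqrt b}\Big).$$

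Fix $i\neq j$, and let $Z$ have the two columns $(z_{ki})_{k\ne i,j}$ and $(z_{kj})_{k\ne i,j}$. The display gives $Z^\top Z=b\,(I+O(L^{7/2}/\sqrt b))$.

The law of $Z$ is invariant under left multiplication by orthogonal matrices. So we can couple it with a standard Gaussian matrix $\Gamma$ that has the same orthonormal factor in its polar decomposition. Apart from an additional event of probability $O(b^{-3})$,

$$\|Z-\Gamma\|_F=\big\|(Z^\top Z)^{1/2}-(\Gamma^\top\Gamma)^{1/2}\big\|_F\le L^4.$$

The same argument applies to two rows of $\sqrt b\,U$, and hence to $(u_i,u_j)$.

Let $g,g'$ be independent standard Gaussian vectors with length between $m$ and $b$. With probability $1-O(b^{-3})$,

$$\|h(g)\|\le L^{-99}\sqrt b,\qquad |\langle h(g),h(g')\rangle|\le C\sqrt{\log b}\,\|h(g)\|,$$

and the empirical law of $g$ is within $C\sqrt{\log b/m}$ of $\gamma$ in $W_1$. The first and third statements follow from Gaussian concentration. The second holds because the coordinates of $h(g')$ are independent, symmetric and sub-Gaussian.

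The coupling changes $h(g)$ by at most $2L^{21}$ in norm. Thus w.h.p., for all $i\ne j$,

$$\Big|\sum_kh(z_{ki})h(z_{kj})\Big|+|\langle h(u_i),h(u_j)\rangle|\le L^{-77}\sqrt b,\qquad \sum_kh(z_{kj})^2+\|h(u_j)\|^2\le L^{-77}b.\tag{8}$$

For a fixed pair, put $\zeta_{ij}=z_{ij}$ if $i>m$, and $\zeta_{ij}=u_j(i)$ if $i\le m$. The empirical law of these numbers is a mixture of empirical laws of parts of rows. So w.h.p.

$$W_1\big(\text{empirical law of }\zeta,\ \gamma\big)\le b^{-1/3}.\tag{9}$$

**Shortened principal axes serve as reserved vectors.** We have

$$1+\frac{b-1}d=\frac1b\sum\lambda_i^2\le\lambda_m+\frac{mL^2}b,$$

so $\lambda_m\ge\frac12+b/d$. For $i\le m$, put

$$\omega_i=\frac{b}{d\lambda_i}\le1-\frac1{2L+1}.$$

The vector $\sqrt{\omega_i}\,e_i$ has scaled inner product exactly $\zeta_{ij}$ with $y_j$. Its length is less than one, which leaves room for the last step.

**Extra coordinates cancel the large inner products.** Let $\mu=L^{-33}$ and $H_{ij}=h(z_{ij})/\sqrt d$. Put $v_j=\sqrt\mu\,e_j-He_j/(2\sqrt\mu)$. For $i\neq j$,

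$$\langle v_i,v_j\rangle=-H_{ij}+\frac{(H^2)_{ij}}{4\mu},$$

and $\|v_j\|^2\le2\mu$ by (8).

Let $\Pi$ be an independent $m\times b$ matrix of independent $\mathrm N(0,1/m)$ entries. W.h.p. it changes every inner product of the $v_j$, including the squared norms, by at most

$$C\mu\sqrt{\log b/m}\le CL^{-28}/\sqrt d.$$

Define

$$p_i=\big(\sqrt{\omega_i}\,e_i,\ \sqrt\mu\,e_i,\ 0\big)\quad(i\le m),\qquad p_j=\Big(y_j,\ -\frac{h(u_j)}{\sqrt{\mu d}},\ \Pi v_j\Big)\quad(j>m).$$

By (8), $\|p_j\|^2=1+O(\mu)$ for $j>m$. Rescale these vectors to unit length. Again by (8), the scaled inner product of each fixed pair is now

$$\zeta_{ij}'=\psi(\zeta_{ij})+O(L^{-28}).\tag{10}$$

The reserved vectors are mutually orthogonal, with squared norms $\omega_i+\mu$.

**Independent noise smooths the histogram.** Put

$$\theta=\frac{2m}{m+d},\qquad\eta=\theta\sqrt{d/m}.$$

Then $(1-\theta)^2+\eta^2=1$ and $L^{-9}\le\eta^2\le4L^{-7}$. Take $\xi_i=e_i\in\mathbb R^m$ for $i\le m$, and independent uniform directions $\xi_j\in\mathbb R^m$ for $j>m$. Set

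$$x_i=\big(\sqrt{1-\theta}\,p_i,\ \sqrt\theta\,\xi_i\big).$$

The reserved vectors remain orthogonal, with $1-\|x_i\|^2\ge1/(4L)$. All other vectors have unit length. A fixed pair has scaled inner product

$$t_{ij}=(1-\theta)\zeta'_{ij}+\eta\sqrt m\,\langle\xi_i,\xi_j\rangle.$$

By (3) and (10), w.h.p. all these values lie in $[-T-1,T+1]$.

**The fixed pairs underfill every bin.** Let

$$\mathcal K(x,y)=\frac1\eta\,\varphi\Big(\frac{x-(1-\theta)y}{\eta}\Big),\qquad\text{so that}\quad\int\mathcal K(x,y)\,d\gamma(y)=\varphi(x).$$

The image of $\gamma$ under $\psi$ has an atom at zero of mass at most $L^{-200}$. Elsewhere its density is at most $(1+\beta)\varphi$, because the falling part of $\psi$ has slope $-1/\beta$. Since $\mathcal K(x,0)\le\varphi(x)/\eta$,

$$\int\mathcal K(x,\psi(y))\,d\gamma(y)\le(1+2\beta)\varphi(x).$$

Let $x$ lie in a bin $I$ that meets $[-T-1,T+1]$. The integrand has Lipschitz constant at most $L^C$. By (7) and (9), replacing $\gamma$ with the empirical law of $\zeta$ changes the integral by $o(\beta)\varphi(x)$. The error in (10) multiplies each term by at most $\exp(CTL^{-28}/\eta^2)\le1+\beta$.

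Condition on the vectors $p_i$, and apply (3) to the noise. The expected number of fixed pairs in $I$ is at most

$$(1+C\beta)\Big(n-\binom m2\Big)\gamma(I).$$

Since $\binom m2/n\ge L\beta/2$, this is at most $(1-2\beta)n\gamma(I)$. We apply Lemma B.3 with intervals of length $\kappa/\eta$ and use (7). W.h.p. every such bin contains at most $(1-\beta)n\gamma(I)$ fixed pairs. The other bins contain none.

**The fixed inner products have a small sum.** The law of the Gram matrix of the $x_i$ is invariant under changing the sign of any one vector. For $j>m$, change the signs of row $j$ of $U$, column $j$ of $\Pi$, and $\xi_j$. For $i\le m$, change the signs of column $i$ of $U$ and of coordinate $i$ of every $\xi_j$ with $j>m$.

The event $\max|t_{ij}|\le T+1$ is invariant too. On it, distinct $t_{ij}$ are therefore orthogonal, and their sum has second moment at most $n(T+1)^2$. So w.h.p. $|\sum t_{ij}|\le b^{5/4}$.

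**The reserved pairs supply the missing values.** Fix an outcome with all the properties above. In each bin, delete as many targets as there are fixed pairs. Regularity makes this possible.

Exactly $\binom m2$ targets remain. Each is at most $L$ in absolute value, and their sum is at most $2b^{5/4}+n\kappa$ in absolute value. Lemma B.5 arranges them in a matrix $R$ with

$$\frac{\|R\|}{\sqrt d}\le CL\sqrt{\frac md}+\frac{Cb^{5/4}}{m\sqrt d}\le\frac1{4L}.$$

Hence $R/\sqrt d+\operatorname{diag}(1-\|x_i\|^2)_{i\le m}$ is positive semidefinite. It is the Gram matrix of $m$ vectors in a new copy of $\mathbb R^m$. Append these to the reserved vectors, and append zeros to the others. All vectors now have unit length, and (i) holds.

We added $4m\le b/L^7$ dimensions to the range of $\Lambda$, which proves (ii). After padding with zeros, $\sum_j\|x_j-y_j\|^2\le C(b\theta+m)\le bL^{-6}$. Ordered singular values are 1-Lipschitz in the Frobenius norm, which proves (iii). ∎

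### B.4 Proof of Theorem 1

By Lemma B.2, the acceptance threshold for $nd\ell$ tends to infinity and is $O(\log\log b)$.

**Above the critical size, the second moment suffices.** Let $x=(d-r)/r=d/b^*$. We have both $x\ge1/r$ and $x\ge r/b$, so $x\ge b^{-1/2}$. By (1),

$$d\,\overline{s^2}\ge\frac dr-\frac db\ge1+\frac{\varepsilon x}2.$$

Since $W_2(N/n,f)\ge(d\,\overline{s^2})^{1/2}-1$, (6) gives $nd\ell\ge cb$. This proves (a).

For (b), the case $b\le r$ is immediate, because every control batch then has rank at most $r$. So assume $b>r$. It suffices to find a batch of rank at most $r$ with $nd\ell=O(1)$.

**Theorem 2 covers $b\le d\log^{12}d$.** The hypothesis gives

$$\frac1d\ge\frac1r-\frac{1-\varepsilon}b\ge\frac\varepsilon b.$$

Thus (2) applies with $A=13$. The hypothesis also gives $1/r^*-1/r\ge\varepsilon/(2b)$. Since $r^*\ge b/(2L)$,

$$r-r^*\ge\frac{\varepsilon b}{8L^2}\ge1+\frac b{L^7}.$$

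With the quantiles as targets, we obtain a batch of rank at most $r$ with $nd\ell\le n\kappa^2\to0$.

**Larger batches are assembled from blocks.** Put $K=\log d$, and suppose that $dK^{12}<b\le(1-\varepsilon)b^*$. Then $b(d-r)\le(1-\varepsilon)d^2$. Set

$$b_0=\lceil dK^{10}\rceil,\qquad m_0=\lfloor d/K^3\rfloor,\qquad T_1=5\sqrt K.$$

We use $\lfloor(1-1/K)b/b_0\rfloor$ *large* blocks of size $b_0$. The remaining $(1+o(1))b/K$ vectors form *small* blocks with sizes in $[m_0,2m_0]$. Every block will be built in $\mathbb R^r$ and then moved by an independent Haar orthogonal matrix.

Let $n_1$, $n_2$ and $n_3$ count the pairs inside large blocks, inside small blocks, and between blocks. Then

$$n_1\sim bb_0/2,\qquad n_2\asymp bd/K^4,\qquad n_3\sim n.$$

Pairs between blocks have law $f_r$, which is wider than $f$. We compensate inside the large blocks with the narrower law $f_{d_0}$, where

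$$d_0=d+(d-r)\frac{n_3}{n_1}\le d+(1-\varepsilon+o(1))\frac{d^2}{b_0}.$$

**The remaining bias fits in the small blocks.** For $|t|\le T_1$ and $|D-d|\le dK^{-10}$, the first two derivatives of $\log f_D(t)$ in $D$ are $O(K/d)$ and $O(1/d^2)$. So, for a function $a$ that does not depend on $D$,

$$f_D(t)=f(t)\Big[1+(D-d)a(t)+O\big(K^2(D-d)^2/d^2\big)\Big].$$

Define the even function $\sigma=nf-n_3f_r-n_1f_{d_0}$, whose integral is $n_2$. The choice of $d_0$ cancels the linear terms. Thus, on $[-T_1,T_1]$,

$$\sigma=\big(n_2+O(bdK^{-8})\big)f=(1+o(1))\,n_2f.\tag{11}$$

Outside this interval, each of $f$, $f_r$ and $f_{d_0}$ has mass $O(d^{-12})$.

**The large blocks fit in $\mathbb R^r$.** For each large block, draw $\binom{b_0}2$ independent values from $f_{d_0}$. Let $t_k$ be these values multiplied by $\sqrt{d_0/d}$. Condition on the $t_k$ being regular for $(b_0,d_0)$ with $A=11$, and on $\sum(t_k^2-1)\le b_0^{5/4}$. By Lemma B.4 and Bernstein's inequality, these events hold for all large blocks together w.h.p.

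Theorem 2 realizes the $t_k$ to within $b_0^{-2+o(1)}$. By (2), the rank is at most

$$d_0-(1-o(1))\frac{d^2}{b_0}\le d-(\varepsilon-o(1))\frac{d^2}{b_0}\le r,$$

where we used $d-r\le d^2/b=o(d^2/b_0)$.

**Counts between blocks have small variance.** Let $P_k$ be the Gegenbauer polynomials of $S^{r-1}$, with $P_k(1)=1$. Let $D_k$ be the dimension of the spherical harmonics of degree $k$. For a list $B$ of unit vectors, put

$$S_k(B)=\sum_{x,y\in B}P_k(\langle x,y\rangle)\ge0.$$

Every block will satisfy

$$S_k(B)\le2|B|\quad\text{for all }k\ge1.\tag{12}$$

For a large block, the cases $k=1,2$ follow from the bounds on $\sum t_k$ and $\sum(t_k^2-1)$. Here we use $P_1(s)=s$, $P_2(s)=(rs^2-1)/(r-1)$ and $r\le d_0$.

For $k\ge3$, Laplace's formula states that $P_k(s)=\mathbb E(s+i\sqrt{1-s^2}\,W)^k$ with $W\sim\mathcal C_{r-1}$. The base has modulus at most one, so $|P_k(s)|\le\mathbb E(s^2+W^2)^{3/2}$. This proves (12) for $k\ge 3$ for any block of size $d^{1+o(1)}$ whose inner products are at most $d^{-1/2+o(1)}$ in absolute value.

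Let $\phi=\sum a_kP_k$, and let $V$ be Haar orthogonal. The addition formula and Schur orthogonality give

$$\operatorname{Var}\sum_{x\in B',\,y\in B}\phi(\langle x,Vy\rangle)=\sum_{k\ge1}\frac{a_k^2}{D_k}\,S_k(B')\,S_k(B).$$

Add the blocks one at a time, and let $B'$ consist of all earlier vectors. Terms between different blocks have mean zero, so $\mathbb ES_k(B')\le2b$.

Take $\phi(s)=\mathbf 1\{\sqrt d\,s\in S\}$ for a Borel set $S$, so that $\sum_{k\ge1}a_k^2/D_k\le f_r(S)$. The centered count between $B$ and the earlier blocks is then a martingale increment with second moment at most

$$4b\,|B|\,f_r(S).\tag{13}$$

**The small blocks also cancel the coarse fluctuations.** Place the large blocks first. Let $E$ be the counting measure of the scaled inner products between them, minus its mean. By (13), $\mathbb E\,E(S)^2\le Cnf_r(S)$.

Partition $\mathbb R$ into $\lceil K\rceil$ equal intervals that cover $[-\sqrt K,\sqrt K]$, and two half-lines. Each part $I$ has $f(I)\ge d^{-0.6}$. By Chebyshev's inequality, w.h.p. $|E(I)|\le bK$ for all parts. On this event $\mathcal G$, define

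$$\bar E=\sum_I E(I)\,\frac{f\mathbf 1_I}{f(I)}.$$

Off $\mathcal G$, put $\bar E=0$. In both cases, $\bar E$ has integral zero and $|\bar E|=o(n_2)f$.

By (11), $\sigma-\bar E$ is positive on $[-T_1,T_1]$. Let $\nu$ be its normalized restriction to this interval. Then $\nu\le2f$, the mean of $\nu$ is $O(K^7/d)$, and $n_2\nu$ is within $O(d^{-8})$ of $\sigma-\bar E$ in total variation.

For each small block, draw its off-diagonal values independently from $\nu$. Condition on their mean being at most $d^{-3/4}$ in absolute value. By Hoeffding's inequality, this holds for all small blocks together w.h.p.

Lemma B.5 arranges the values so that $\|R\|/\sqrt d=o(1)$. Hence $I+R/\sqrt d$ is the Gram matrix of at most $2m_0\le r$ unit vectors. Its norm is $1+o(1)$, which gives (12) for $k=1,2$. This completes the construction.

**The assembled batch has a bounded statistic.** Let $N$ count its scaled inner products, with those inside large blocks replaced by their draws. This replacement changes $\sqrt n\,W_2$ by at most $\sqrt{n_1}\,b_0^{-2+o(1)}=o(1)$. W.h.p. $N$ is supported in $[-T_1,T_1]$.

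Up to a measure of total variation $O(d^{-8})$,

$$N-nf=(E-\bar E)+E_1+E_2+E_3.$$

Here $E_1$ and $E_2$ are the counting measures of the draws in the large and small blocks, minus $n_1f_{d_0}$ and $n_2\nu$. The term $E_3$ is the centered count between blocks of which at least one is small. The omitted measure and the last term in (5) contribute $o(1)$ to that bound.

Our conditioning at most doubles the second moments of $E_1$ and $E_2$. So (4) and (13) give, for $|t|\le T_1$,

$$\sum_{i=1}^3\mathbb E\,E_i(O_t)^2\le\frac{Cn}K\cdot\frac{f(t)}{1+|t|}.$$

These three terms contribute $O(\log K/K)$ to (5) in expectation.

On $\mathcal G$, the measure $E-\bar E$ gives mass zero to every part. For $t$ in a bounded part $I$, this gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}(E-\bar E)(O_t)^2\big]\le Cnf(I).$$

The density $f$ varies by a bounded factor on $I$. So these parts contribute $C\sum|I|^2=O(1)$.

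For $\sqrt K<|t|\le T_1$, the same second moment is at most $Cnf(t)/|t|$. This range contributes $C\log(T_1/\sqrt K)=O(1)$.

By Markov's inequality and (6), some outcome has $nd\ell=O(1)$. This proves (b). ∎

### B.5 Proof of Theorem 3

**On Gaussian samples, SIGReg concentrates at $c_0$.** Expanding the square gives $\Omega=b^{-1}\sum_{i,j}\Phi(u_i,u_j)$ for a bounded degenerate kernel with $\mathbb E\Phi(u,u)=c_0$. For independent $u,u'$ and independent slices $a,a'$,

$$\mathbb E\Phi(u,u')^2=\mathbb E_{a,a'}\iint w(t)w(t')\,e^{-t^2-t'^2}\big(e^{tt'\langle a,a'\rangle}-1\big)^2dt\,dt'.$$

This tends to zero by dominated convergence. Hence $\Omega\to c_0$ in probability, and the acceptance threshold tends to $c_0$.

**Collapsed embeddings cannot adapt to the length of a projected slice.** Suppose the embeddings lie in a subspace of dimension $r$. The projection of $a$ onto it is $\sqrt{rY/d}\;a'$, where $a'$ is a unit vector independent of $Y$ and $rY/d\sim\text{Beta}(r/2,(d-r)/2)$. The Beta moments give

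$$\mathbb EY=1,\qquad v:=\operatorname{Var}Y=\frac{2(d-r)}{r(d+2)}\sim\frac2{b^*},\qquad \mathbb E(Y-1)^4\le Cv^2.$$

Substitute $t=\tau/\sqrt Y$. The empirical characteristic function then depends on $\tau$ and $a'$, but not on $Y$. Therefore

$$\Omega\ge b\int\min_{z\in\mathbb C}\ \mathbb E\Big[Y^{-1/2}\,w(\tau/\sqrt Y)\,\big|z-e^{-\tau^2/(2Y)}\big|^2\Big]d\tau.$$

Fix $\tau$, and restrict the expectation to $|Y-1|\le v^{1/4}$. By the fourth-moment bound, this event has probability $1-o(1)$, and $Y$ has conditional variance $(1+o(1))v$ on it.

On this event, the weight is $w(\tau)+o(1)$, and the derivative of $e^{-\tau^2/(2Y)}$ in $Y$ is $\frac12\tau^2e^{-\tau^2/2}+o(1)$. So the minimum is at least $v\big(\frac14w(\tau)\tau^4e^{-\tau^2}-o(1)\big)$. Fatou's lemma gives

$$\Omega\ge(2c_1-o(1))\,\frac b{b^*}\ge c_0+2c_1\varepsilon-o(1),$$

uniformly over the embeddings. This exceeds the threshold. ∎

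### B.6 Exact zeros and the bin width

**Remark B.1 (Global minimizers can be numerically collapsed).** *Let $b\le d\le Cb$. There is a batch with $\ell=0$ whose Gram matrix has at most $(1+o(1))r^*$ eigenvalues larger than $2/b$.*

*Proof.* The targets $\sqrt d\,q_k/(1-1/b)$ are regular, by the proof of Lemma B.4. Let $G$ be the Gram matrix that (2) provides for them. Let $Q$ have unit diagonal, and place the $q_k$ off its diagonal in the same order as the entries of $G$. Then

$$Q=(1-1/b)G+I/b+\Delta,\qquad\|\Delta\|\le b\kappa/\sqrt d\le1/b.$$

So $Q$ is positive semidefinite, and at most $\operatorname{rank}G$ of its eigenvalues exceed $2/b$. Since $b\le d$, it is the Gram matrix of a batch in $\mathbb R^d$. ∎

**Remark B.2 (The exponent in the bin width is sharp).** *For fixed $\varepsilon\in(0,1)$, conclusion (i) of Theorem 2 cannot be strengthened to bins of width $\delta=n^{-1-\varepsilon}$.*

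*Proof.* Take $b=\lceil1+12d/\varepsilon\rceil$. Let $t_k$ be the quantile of $f$ at $(k-U_k)/n$, with independent $U_k$ uniform on $[0,1]$. These targets interlace the quantiles at $k/n$, so they are regular w.h.p. The strengthened theorem and (2) would give a batch in $\mathbb R^d$ whose sorted scaled inner products are all within $\delta$ of the $t_k$.

Round each vector to a $\delta/\sqrt d$-net of the sphere. This leaves at most $n^{3bd}$ batches, and moves each scaled inner product by at most $2\delta$.

Since $f\le1$, a given sorted list is within $3\delta$ of the targets with probability at most $(6n\delta)^n$. As $3bd\le\varepsilon n/2$, the union bound is at most $(6n^{-\varepsilon/2})^n\to0$. So w.h.p. no such batch exists. ∎
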